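# The Query Complexity of Every Level in Strongly Convex Finite-Sum Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse learning, policy evaluation and portfolio selection lead to strongly convex objectives built by composing finite sums. We determine, up to logarithmic factors, how many oracle queries each level of a smooth composition requires, at any fixed depth. Suppose level $k$ averages $m_k$ maps and contributes $\kappa_k\ge1$ to the condition number, and let $\kappa_{>k}$ be the contribution of the levels applied after it. Then relative accuracy $\varepsilon$ takes

$$\tilde\Theta\Big(\big(m_k+m_k^{3/4}\sqrt{\kappa_k}\big)\log\tfrac1\varepsilon+\min\big\{m_k^{3/4}\sqrt{\kappa_{>k}},\ m_k^{7/8}(\kappa_k\kappa_{>k})^{1/4}\big\}\Big)$$

queries to level $k$. One algorithm attains this at all levels simultaneously. The lower bound holds for every randomized algorithm, whatever finite budget it has for the other levels. Thus each level pays for further accuracy only according to its own size and conditioning. The second term is the cost of composition. It is paid once, it passes only from outer levels to inner ones, and it can be polynomially larger than the combined cost of the sums taken separately.

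**Keywords:** Compositional Finite-sum Optimization · Oracle Complexity · Variance Reduction · Gradient Sliding · Lower Bounds

## 1 Introduction

Objectives of the form $\frac1n\sum_iF_i\big(\frac1m\sum_jG_j(x)\big)$ arise in risk management and reinforcement learning [1, 2]. Following Hsieh et al. [3], we call them finite-sum compositions of expected value functions (FS-CEVF). The usual assumptions make the whole objective strongly convex, but not its pieces.

Ordinary sums of this kind are well understood. A strongly convex average of $N$ smooth nonconvex functions, with condition number $\kappa$, costs $O(N+N^{3/4}\sqrt\kappa)$ queries per halving of the error [4]. Matching lower bounds hold for linear-span methods under mean-square smoothness [5, 6].

For FS-CEVF problems, put $N=m+n$. Compositional SVRG methods need $O(N+\kappa^3)$ queries per halving [2, 7]. Hsieh et al. [3] proposed C-SAG, which saves queries in each iteration by remembering inner values, inner Jacobians and outer gradients. Later bounds are $O(N+N^{2/3}\kappa)$ [8], $O(N+\sqrt N\kappa)$ for a single outer function [9], and $O(N+\kappa^{5/2})$ [10]. Xu and Xu [10] pose the lower bound as an open question. Accelerating the bound of [9] with Catalyst [11] gives $\tilde O(N+N^{3/4}\sqrt\kappa)$, which we take as the benchmark. Related work treats stationary points of deeper compositions [12] and of nonsmooth convex outer functions [13].

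The benchmark charges every level for the condition number of the whole problem. When two functions are *added*, gradient sliding charges each only for its own conditioning [14, 15, 16]. We ask whether the same is possible when they are *composed*.

We show that it is possible apart from a one-time cost, and we determine that cost. The upper bound comes from a method that we call compositional sliding with tracked gradients (C-STG). Like C-SAG, it multiplies remembered Jacobians and refreshes its memory with full passes, but it refreshes each level on a separate schedule. The lower bound uses an outer function that reveals the next descent direction only when it is given an accurate inner average.

Section 2 states the problem and Section 3 describes C-STG. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses them. Complete proofs are in the Appendix.

## 2 Finite-Sum Compositions of Arbitrary Depth

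### 2.1 Problem Formulation

We consider

$$\min_x f(x)=\varphi(x)+\psi(x),\qquad \varphi=G^K\circ\cdots\circ G^1,\qquad G^k=\frac1{m_k}\sum_{j=1}^{m_k}G^k_j. \tag{1}$$

Here $G_j^k:\mathbb R^{p_{k-1}}\to\mathbb R^{p_k}$, $p_K=1$, and $\psi$ is a known proper closed convex function. FS-CEVF is the case $K=2$, $G^1=G$, $G^2=F$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We assume:

- **(a) Strong convexity.** $f$ is $\mu$-strongly convex.
- **(b) Bounded Jacobians.** $\|\partial G_j^k(u)\|\le B_k$ for all $j,k,u$, where $B_k>0$.
- **(c) Lipschitz Jacobians.** $\|\partial G_j^k(u)-\partial G_j^k(u')\|_F\le L_k\|u-u'\|$ for all $j,k,u,u'$.

By (b), $\varphi$ is Lipschitz, so a regularizer or constraint $\psi$ is needed for (a) to hold, as in [10].

A *query to level $k$* names $(j,u)$ and returns $G_j^k(u)$ and $\partial G_j^k(u)$. Proximal steps on $\psi$ are free. An algorithm is given the constants, a point $x_0$, and a bound $\Delta\ge f(x_0)-f^*$. It *succeeds* if its output satisfies $f(x)-f^*\le\varepsilon\Delta$. Throughout, $0<\varepsilon\le1/20$.

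The chain rule splits the condition number into the contributions

$$\kappa_k=\frac{L_k}{\mu}\prod_{l<k}B_l^2\prod_{l>k}B_l .$$

Put $\kappa_{>k}=\sum_{l>k}\kappa_l$ and $\kappa=2+\sum_k\kappa_k$. Our bounds involve a *summation cost* and a *composition cost*:

$$\mathsf S_k=m_k+m_k^{3/4}\sqrt{\kappa_k},\qquad \mathsf C_k=\min\big\{m_k^{3/4}\sqrt{\kappa_{>k}},\ m_k^{7/8}(\kappa_k\kappa_{>k})^{1/4}\big\}.$$

### 2.2 Example: Risk-Averse Learning

The mean of losses $\ell_j(x)$ plus $\lambda$ times their variance is obtained from

$$G_j(x)=(x,\ell_j(x)),\qquad F_i(x,y)=\ell_i(x)+\lambda(\ell_i(x)-y)^2 .$$

Linear losses give the portfolio problem of [2, 3]. For nonlinear losses the outer function need not be convex, even when the objective is. The two contributions to the condition number are $\kappa_G=B_FL_G/\mu$ and $\kappa_F=B_G^2L_F/\mu$. Nearly linear losses have $\kappa_G\ll\kappa_F$.

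## 3 Compositional Sliding with Tracked Gradients

### 3.1 Notations

Given $a_0,\dots,a_K>0$, replace $G_j^k(u)$ by $a_kG_j^k(u/a_{k-1})$ and $\psi(x)$ by $a_K\psi(x/a_0)$. The constants change as follows:

$$B_k\to \frac{a_k}{a_{k-1}}B_k,\qquad L_k\to\frac{a_k}{a_{k-1}^2}L_k,\qquad \mu\to\frac{a_K}{a_0^2}\mu. \tag{2}$$

This preserves every $\kappa_k$, query counts and relative accuracy. It can give $B_1,\dots,B_K,\mu$ any positive values. For the algorithm we therefore assume $B_k=\mu=1$ and $L_k=\kappa_k$.

The *gap* of $x$ for a function $h$ is $h(x)-\min h$. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 From C-SAG to C-STG

**Trackers.** Each level has a tracker in place of a memory table. We describe the tracker of level $k$ and drop the superscript. It receives a sequence of inputs, which it joins into a polygonal path. For each input $u$ it reports estimates $V$ of $G(u)$ and $J$ of $\partial G(u)$.

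A tracker is *reset* with a length budget $D$. At the next input $z_0$ it computes and reports $W_0=G(z_0)$ and $\tilde J_0=\partial G(z_0)$, using a full pass. It places marks $z_i$ at arclengths $iD/N_k$ along the subsequent path. If the path becomes longer than $D$, the algorithm aborts.

Let $b=1$ if $\kappa_kD\le1$, and $b=0$ otherwise. At each new mark the tracker draws a fresh uniform index $j$ and sets

$$\begin{aligned}\tilde J_i&=\tilde J_{i-1}+\partial G_j(z_i)-\partial G_j(z_{i-1}),\\ W_i&=W_{i-1}+G_j(z_i)-G_j(z_{i-1})+b\,\big(J_{i-1}-\partial G_j(z_{i-1})\big)(z_i-z_{i-1}).\end{aligned}$$

Here $J_i$ is the Frobenius projection of $\tilde J_i$ onto $\{J:\|J\|\le1\}$.

At an input $u$ with last mark $z_i$, the tracker reports $J=J_i$ and forms the target $W=W_i+bJ_i(u-z_i)$. It moves its previous report $V$ straight toward $W$. It stops on arrival or after distance $(1+1/K)\|u-u^-\|$, where $u^-$ is the previous input. This speed limit keeps the path seen by the next level short.

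To estimate $\nabla\varphi(x)$, set $V^0=x$ and feed $V^{k-1}$ to tracker $k$ to obtain $(V^k,J^k)$, for $k=1,\dots,K$. The estimate is

$$g=(J^1)^T\cdots(J^K)^T. \tag{3}$$

The recursive differences come from SARAH and SPIDER [17, 18], and were nested in [12]. Sampling in proportion to path length is used in [19]. The term multiplied by $b$ is a recursive form of the first-order correction in [13].

**Schedule.** The algorithm has an early phase and a late phase, with thresholds

$$\gamma_k^{\rm late}=1+\frac{\kappa_k}{\sqrt{m_k}},\qquad \gamma_k^{\rm early}=\gamma_k^{\rm late}+\min\Big\{\frac{\kappa_{>k}}{\sqrt{m_k}},\frac{\sqrt{\kappa_k\kappa_{>k}}}{m_k^{1/4}}\Big\}.$$

All thresholds lie in $[1,\kappa]$. Each phase uses a ladder $1=\lambda_0\le\dots\le\lambda_H=200\kappa$. Level $k$ is *attached* to the lowest rung $s(k)$ with $\lambda_{s(k)}\ge\gamma_k$. We use one of the following two types of ladder throughout:

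- The *exact* ladder has $H=K+1$, and $\lambda_1,\dots,\lambda_K$ are the sorted thresholds.
- The *geometric* ladder has $H=\lceil\sqrt{\log\kappa}\,\rceil$ and $\lambda_s=(200\kappa)^{s/H}$.

At rung $s$ the objective is $h=f+q$, where $q$ is a known quadratic with Hessian $(\lambda_s-1)I$. Thus $h$ is $\lambda_s$-strongly convex. Each rung runs the accelerated proximal point method [11] and passes its subproblems to the next rung.

**Algorithm 1 (C-STG).** All calls act on one shared iterate $x$, initially $x_0$.

1. If $\Delta>4$, set $x\leftarrow\arg\min_u\{\psi(u)+\|u-x_0\|^2/(2\Delta)\}$. In either case set $E=\min\{\Delta,4\}$.
2. While $E>\varepsilon\Delta$, call $\mathrm{Halve}(0,f,E)$ and then halve $E$. Use the late thresholds if $8\kappa A^2\sqrt E\le1$, and the early ones otherwise.

**Procedure** $\mathrm{Halve}(s,h,E)$.

1. Reset the trackers attached to rung $s$.
2. If $s=H$, compute $g$ by (3), set $x\leftarrow\arg\min_u\{\langle g,u\rangle+\psi(u)+q(u)\}$, and return.
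3. Set $\theta=\sqrt{\lambda_s/\lambda_{s+1}}$ and $z=x$. Repeat $\lceil4/\theta\rceil$ times:
   - Set $x^-=x$, $y=x+\frac{\theta}{1+\theta}(z-x)$ and $h'=h+\frac{\lambda_{s+1}-\lambda_s}2\|\cdot-y\|^2$.
   - Set $E'=6E$. While $E'>\theta^2E/256$, call $\mathrm{Halve}(s+1,h',E')$ and then halve $E'$.
   - Set $z=x^-+(x-x^-)/\theta$.

Calls at rung $H$ are *leaves*. The tree of calls and their parameters $E$ are deterministic. The *nominal length* $\ell(\mathcal I)$ of a call $\mathcal I$ is the sum of $3\sqrt{E'/\lambda_H}$ over its leaves, where $E'$ is the parameter of the leaf. Trackers reset by $\mathcal I$ receive the budget $D=8\ell(\mathcal I)$.

For failure probability $\delta\le1/2$, the remaining parameters are

$$A=(400\log\kappa)^H,\qquad \zeta=(1600K)^{-2}A^{-5},$$

$$\iota=\log\frac{4KA\sqrt{200\kappa}\,\lceil\log_2(1/\varepsilon)\rceil}{\delta},\qquad N_k=\lceil(24K/\zeta)^2\iota\, m_k\rceil .$$

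### 3.3 Oracle Query Complexity of C-STG

A call makes at most $(400\log\kappa)/\theta$ direct subcalls, with parameters in $[\theta^2E/256,\,6E]$. Hence a call $\mathcal I$ at rung $s$ has at most $A\sqrt{\lambda_t/\lambda_s}$ descendants at rung $t$. Their parameters $E'$, and the nominal length of $\mathcal I$, satisfy

$$\frac{\lambda_sE}{A\lambda_t}\le E'\le AE,\qquad \ell(\mathcal I)\le A^2\sqrt{E/\lambda_s}. \tag{4}$$

Tracker $k$ makes at most $m_k+2N_k$ queries per reset. One top-level call therefore makes

$$O\big(K^6A^{11}\iota\; m_k\sqrt{\lambda_{s(k)}}\big) \tag{5}$$

queries to level $k$. Note that $m_k\sqrt{\gamma_k^{\rm late}}\le\mathsf S_k$ and $m_k\sqrt{\gamma_k^{\rm early}}\le\mathsf S_k+\mathsf C_k$.

## 4 Convergence Analysis of C-STG

**Theorem 1 (Upper bound).** Under (a)–(c), C-STG succeeds with probability at least $1-\delta$. With the better of the two ladders, it makes at most

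$$\Gamma\cdot\big(\mathsf S_k\log(1/\varepsilon)+\mathsf C_k\big)$$

queries to level $k$, simultaneously for all $k$, where

$$\Gamma=O\Big(K^7\min\big\{(C\log\kappa)^{CK},\ \kappa^{o(1)}\big\}\log\frac{\log(1/\varepsilon)}\delta\Big).$$

The overhead $\Gamma$ does not depend on the dimensions or on the $m_k$. It is polylogarithmic at fixed depth, and it grows only polynomially with the depth.

*Proof outline.* (i) We bound each tracker's errors in terms of its budget. (ii) We show that every call halves its gap bound if its leaves receive accurate gradients. (iii) An induction over the leaves shows that the budgets are respected and the gradients are accurate. The details are in the Appendix.

## 5 Optimality of C-STG

**Theorem 2 (Lower bound).** Fix $K$, $\varepsilon$, the sizes $m_l$, the constants in (a)–(c), and a level $k$ with $\kappa_k\ge1$. Suppose a randomized algorithm makes at most $Q<\infty$ queries, of which at most $Q_k$ go to level $k$. Suppose it succeeds with probability at least $2/3$ on every instance with these constants, for all dimensions and all valid $x_0,\Delta$. Then, whatever the value of $Q$,

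$$Q_k\ge c\Big(\frac{\mathsf S_k\log(1/\varepsilon)}{\log(2m_k)}+\frac{\mathsf C_k}{\sqrt K}\Big).$$

This holds even if $\varphi$ is convex and $\psi=\frac\mu2\|\cdot\|^2$.

*Proof outline.* (i) The first term is a bound for plain sums. Its rate is that of [5, 6], and we prove the version needed here. (ii) For the second term we write a convex chain as a composition in which each link is locked, with an inner average as its key. (iii) We show that each key requires more than $m_k/2$ queries made after the preceding link is reached. The details are in the Appendix.

**Corollary 1 (Complexity of FS-CEVF).** Let $K=2$ and $\kappa_F,\kappa_G\ge1$. The optimal query counts are

$$\text{inner: }\ \tilde\Theta\Big((m+m^{3/4}\sqrt{\kappa_G})\log\tfrac1\varepsilon+\min\big\{m^{3/4}\sqrt{\kappa_F},\ m^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}\Big),$$

$$\text{outer: }\ \tilde\Theta\Big((n+n^{3/4}\sqrt{\kappa_F})\log\tfrac1\varepsilon\Big),$$

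and they are attained together. The hidden factors are polynomial in $\log(mn\kappa)$ and $\log\log(1/\varepsilon)$.

For example, take $n=1$, $\kappa_G=\sqrt m$, $\kappa_F=m^2$ and constant $\varepsilon$. The two summation costs are $O(m)$, and the benchmark is $\tilde O(m^{7/4})$. The true total complexity is $\tilde\Theta(m^{3/2})$.

The composition cost is present even without sums. If $m=n=1$ and $\kappa_F\ge\kappa_G$, then $\tilde\Theta((\kappa_F\kappa_G)^{1/4})$ inner queries are necessary and sufficient for constant accuracy. Complete gradient sliding is therefore impossible for compositions.

## 6 Summary and Discussion

We have determined the query complexity of each level of a smooth, strongly convex composition of finite sums. Each level costs what it would cost as a plain sum, plus a one-time charge for the curvature of the levels outside it.

Theorem 1 also covers the merely convex case raised in [3]. If $\|x_0-x^*\|\le R$ and the target error is $\epsilon$, add $\frac{\epsilon}{2R^2}\|x-x_0\|^2$ to $\psi$ and solve to error $\epsilon/2$ with $\mu=\epsilon/R^2$.

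The results have three limits. The constants and logarithmic factors in C-STG are large, and we make no claim about its practical speed. The lower bounds use dimensions that grow with the query budget. Finally, the hard instance for $\mathsf C_k$ has a nonconvex outer function. The assumptions permit this, but problems with more structure can be easier.

## Appendix

### Preliminaries

We use Pinelis's inequality [20, Theorem 3.5]. If a martingale in a Hilbert space starts at $0$ and has $N$ increments of norm at most $a$, then

$$\Pr\big(\max_i\|M_i\|>a\sqrt{2N\iota}\big)\le2e^{-\iota}. \tag{6}$$

For the lower bounds, fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Given $R>0$, put $\chi(x)=\omega(\|x\|/(2R))$. Then $\chi=1$ for $\|x\|\le2R$ and $\chi=0$ for $\|x\|\ge4R$. Also $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$.

### Proof of Convergence of C-STG

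**Lemma 1.** With probability at least $1-4e^{-\iota}$, every report of tracker $k$ between one reset and the next satisfies

$$\|J-\partial G(u)\|\le\frac{\zeta\kappa_kD}{\sqrt{m_k}},\qquad \|V-G(u)\|\le\frac{\zeta\min\{D,\kappa_kD^2\}}{\sqrt{m_k}}. \tag{7}$$

*Proof.* Put $d=D/N_k$ and $\eta=4\sqrt{\iota/N_k}\le\zeta/(6K\sqrt{m_k})$.

Each mark is determined before its index is drawn. So $\tilde J_i-\partial G(z_i)$ is a martingale with at most $N_k$ increments, each of Frobenius norm at most $2\kappa_kd$. Projection does not increase this error, and $\|u-z_i\|\le d$. By (6), except with probability $2e^{-\iota}$, the Jacobian error at all marks and inputs is at most

$$2\kappa_kd\sqrt{2N_k\iota}+\kappa_kd\le\eta\kappa_kD .$$

If $b=0$, the same argument applied to values gives $\|W-G(u)\|\le\eta D$.

If $b=1$, then $W-G(u)$ is the sum of three terms:

- The sum of $(J_i-\partial G(z_i))(z_{i+1}-z_i)$ along the path, with $u$ as the last point. Its norm is at most $\eta\kappa_kD^2$.
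- A martingale of centered Taylor remainders, with increments of norm at most $\kappa_kd^2$.
- A final Taylor remainder, of norm at most $\kappa_kd^2/2$.

By (6), the last two terms total at most $\eta\kappa_kD^2$, except with probability $2e^{-\iota}$. In both cases, $\|W-G(u)\|\le\beta:=2\eta\min\{D,\kappa_kD^2\}$.

We now show by induction that $\|V-G(u)\|\le(2K+1)\beta$, which gives (7). The error is zero at the first input. Let $V^-$ be the previous report, $a=\|u-u^-\|$ and $r=\|V^--G(u)\|$. Then $r\le(2K+1)\beta+a$.

Write $V=V^-+t(W-V^-)$ with $t\in[0,1]$. The new error is at most $r-t(r-\beta)$. This suffices if $t=1$ or $r\le(2K+1)\beta$. Otherwise

$$t(r-\beta)\ge\Big(1+\frac1K\Big)a\,\frac{r-\beta}{r+\beta}\ge a,$$

which also suffices. ∎

**Lemma 2.** Suppose $\mathrm{Halve}(s,h,E)$ starts with gap at most $E$.

(i) If $s=H$ and $\|g-\nabla\varphi(x)\|\le\sqrt{\lambda_HE}/100$, the call ends with gap at most $E/2$. It moves $x$ by at most $3\sqrt{E/\lambda_H}$.

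(ii) Let $s<H$. Call a subcall *correct* if it ends with gap at most half its parameter. If all earlier subcalls were correct, the next one starts with gap at most its parameter. If all subcalls are correct, the call ends with gap at most $E/2$.

*Proof.* Let $\lambda=\lambda_s$, and let $x^*$ minimize $h$, with value $h^*$.

(i) The new point $x^+$ minimizes $M(u)=\varphi(x)+\langle g,u-x\rangle+\psi(u)+q(u)$. Since $\nabla\varphi$ is $\kappa$-Lipschitz and $\lambda=200\kappa$,

$$|M(u)-h(u)|\le\frac{\lambda}{100}\|u-x\|^2+\frac E{200}.$$

Using $M(x^+)\le M(x^*)$ and then strong convexity,

$$h(x^+)-h^*\le\frac\lambda{100}\big(2\|x^+-x^*\|^2+3\|x-x^*\|^2\big)+\frac E{100}\le0.04\,(h(x^+)-h^*)+0.07E .$$

This gives the gap bound. Strong convexity then bounds the move by $(\sqrt2+1)\sqrt{E/\lambda}$.

(ii) Put $\lambda'=\lambda_{s+1}$ and $\Phi=h(x)-h^*+\frac\lambda2\|z-x^*\|^2$. Initially $\Phi\le2E$. Consider an iteration that starts with $\Phi\le2E$. Since $h'\ge h$,

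$$h'(x)-\min h'\le h(x)-h^*+\tfrac\lambda2\|x-z\|^2\le3\Phi\le6E .$$

So the subcalls start as claimed. If they are correct, they produce a point $x^+$ whose gap for $h'$ is at most $\epsilon'=\theta^2E/256$.

Let $u=(1-\theta)x+\theta x^*$. Then $u-y=\theta\big(x^*-\frac{z+\theta x}{1+\theta}\big)$ and $(\lambda'-\lambda)\theta^2=\lambda(1-\theta^2)$. Convexity of the squared norm and strong convexity of $h$ give

$$\tfrac{\lambda'-\lambda}2\|u-y\|^2\le\tfrac\lambda2(1-\theta)\big(\|z-x^*\|^2+\theta\|x-x^*\|^2\big),$$

$$h(u)-h^*\le(1-\theta)(h(x)-h^*)-\tfrac\lambda2\theta(1-\theta)\|x-x^*\|^2 .$$

Adding these yields $h'(u)-h^*\le(1-\theta)\Phi$. With $p=\arg\min h'$, strong convexity of $h'$ now gives

$$h(x^+)-h^*+\tfrac{\lambda'}2\|u-p\|^2\le(1-\theta)\Phi+\epsilon',\qquad \tfrac{\lambda'}2\|x^+-p\|^2\le\epsilon' .$$

Since $u-x^+=\theta(x^*-z^+)$, the new potential is $\Phi^+=h(x^+)-h^*+\frac{\lambda'}2\|u-x^+\|^2$. By the triangle inequality,

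$$\sqrt{\Phi^+}\le\sqrt{(1-\theta)\Phi}+2\sqrt{\epsilon'}\le\Big(1-\frac\theta2\Big)\sqrt\Phi+\frac\theta2\cdot\frac{\sqrt E}4 .$$

Thus $\Phi\le2E$ persists. After $\lceil4/\theta\rceil$ iterations, $\sqrt\Phi\le(\sqrt2e^{-2}+\frac14)\sqrt E<\sqrt{E/2}$. ∎

**Proof of Theorem 1.**

*The starting point.* Suppose $\Delta>4$. Step 1 gives $\psi(x)\le\psi(x^*)+1$, because $\|x_0-x^*\|^2\le2\Delta$. As $\varphi$ is $1$-Lipschitz, the gap $a$ of $x$ satisfies $a\le1+\sqrt{2a}$. Hence $a\le4$.

*The good event.* By the choice of $\iota$ and a union bound over resets, (7) holds for all reports with probability at least $1-\delta$. Assume this event.

We prove by induction over the leaves that the algorithm does not abort and that every leaf satisfies the hypotheses of Lemma 2(i). Consider a leaf with parameter $E'$, and assume this for all earlier leaves. By Lemma 2, the leaf starts with gap at most $E'$.

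*The budgets are respected.* For a call $\mathcal I$, let $\mathrm{len}_k(\mathcal I)$ be the length of the path through the reports $V^k$ at its leaves, up to the current leaf. We show by induction on $k$ that, for all calls,

$$\mathrm{len}_k(\mathcal I)\le(1+1/K)^{2k}\ell(\mathcal I)<8\ell(\mathcal I).$$

For $k=0$ this follows from Lemma 2(i). Given the claim for $k-1$, tracker $k$ stays within its budget.

Between consecutive leaves with no reset of tracker $k$, the report $V^k$ moves at most $1+1/K$ times as far as $V^{k-1}$. Across a reset the new report is exact. By (7), $V^k$ then moves at most as far as $V^{k-1}$ plus $8\zeta\ell(\mathcal I')$, where $\mathcal I'$ is the call at rung $s(k)$ that has just ended. If both leaves belong to $\mathcal I$, then $\mathcal I'$ lies inside $\mathcal I$. Different resets give disjoint calls $\mathcal I'$. Hence

$$\mathrm{len}_k(\mathcal I)\le(1+1/K)\,\mathrm{len}_{k-1}(\mathcal I)+8\zeta\ell(\mathcal I).$$

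Since $8\zeta\le1/K$, the claim follows.

*The gradient is accurate.* Let $\varphi_k=G^K\circ\dots\circ G^{k+1}$, with $\varphi_K$ the identity on $\mathbb R$. Its gradient has norm at most $1$ and is $\kappa_{>k}$-Lipschitz. The vectors

$$g^{(k)}=(J^1)^T\cdots(J^k)^T\nabla\varphi_k(V^k)$$

run from $g^{(0)}=\nabla\varphi(x)$ to $g^{(K)}=g$. By the chain rule, the bounds $\|J^l\|\le1$, and (7),

$$\|g^{(k)}-g^{(k-1)}\|\le\frac{\zeta\kappa_kD}{\sqrt{m_k}}+\min\Big\{2,\ \frac{\zeta\kappa_{>k}D}{\sqrt{m_k}},\ \frac{\zeta\kappa_k\kappa_{>k}D^2}{\sqrt{m_k}}\Big\}\le2\sqrt\zeta\,\gamma_kD,$$

where $D$ is the current budget of tracker $k$. In the early phase, the last inequality follows from $\min\{2,a\}\le\sqrt{2a}$. In the late phase, (4) applied to the top-level call gives $\kappa D\le1$, so the minimum is at most the term preceding it.

Let $E$ be the parameter of the enclosing call at rung $s=s(k)$. By (4) and $\gamma_k\le\lambda_s$,

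$$2\sqrt\zeta\,\gamma_kD\le16\sqrt\zeta A^2\sqrt{\lambda_sE}\le16\sqrt\zeta A^{5/2}\sqrt{\lambda_HE'}=\frac{\sqrt{\lambda_HE'}}{100K}.$$

Summing over $k$ completes the induction. So every top-level call halves the gap bound, and the algorithm succeeds.

*The count.* There are at most $\lceil\log_2(1/\varepsilon)\rceil$ top-level calls. Only $O(\log(\kappa A))$ of them are early, because $E\le4$ at the start. Now apply (5).

- The exact ladder has $\lambda_{s(k)}=\gamma_k$ and $A=(400\log\kappa)^{K+1}$.
- The geometric ladder has $\lambda_{s(k)}\le(200\kappa)^{1/H}\gamma_k$, and both $(200\kappa)^{1/H}$ and $A$ are $\kappa^{o(1)}$.

This gives the stated $\Gamma$. ∎

### Proof of Optimality of C-STG

Write $m=m_k$. In each construction, $x_0=0$, $\psi=\frac\mu2\|\cdot\|^2$, and all levels not mentioned consist of identity maps. By (2), it suffices to build instances whose condition numbers are at most the prescribed ones.

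The instances are random, so we may fix the algorithm's random seed. The dimension parameter $d$ tends to infinity after all other parameters are fixed. All $o(1)$ bounds are uniform over algorithms with the given budget.

#### The summation cost

**Lemma 3.** $Q_k>m/2$.

*Proof.* Let $\mu=1$, and give level $k$ the components $x\mapsto\sigma_jx_j$ on $\mathbb R^m$, with independent random signs $\sigma_j$. Then $\Delta=1/(2m)$. Suppose at least $m/2$ signs are unread. With probability at least $1/2$, the output has $\sum_{j\text{ unread}}\sigma_jx_j\ge0$. Its gap $\frac12\|x+\sigma/m\|^2$ is then at least $\Delta/2$. ∎

**Lemma 4.** $Q_k\ge c\,\mathsf S_k\log(1/\varepsilon)/\log(2m)$.

*Proof.* Let $\mu=C_1\sqrt m/\kappa_k$ for a large absolute constant $C_1$. Define $r\in(0,1)$ by $r+1/r=2+\mu$, and put

$$T_0=\Big\lfloor\frac{\log(1/(4\varepsilon))}{2\log(1/r)}\Big\rfloor .$$

We have $\log(1/r)\le\min\{\sqrt\mu,\log(2+\mu)\}$ and $\mu\le C_1\sqrt m$. In view of Lemma 3, it therefore suffices to show that $Q_k>mT_0/(4e)$ when $T_0\ge1$.

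*The instance.* Take $T\ge T_0$ large. The variable has blocks $y_t\in\mathbb R^{m^td}$ for $0\le t\le T$. For $t\ge1$, split $y_t$ into $m$ equal sub-blocks $y_{t,j}$.

Let $U_{t,j}$ be independent Haar orthogonal matrices of order $m^{t-1}d$. The map $U_ta=m^{-1/2}(U_{t,j}a)_j$ is an isometry. Fix a unit vector $v_0$ and put $v_t=U_tv_{t-1}$. Define

$$q_j(y)=\frac12\sum_{t=1}^T\big(\|y_t\|^2+\|y_{t-1}\|^2\big)+\frac{1-r}2\|y_T\|^2-\sqrt m\sum_{t=1}^T\langle y_{t,j},U_{t,j}y_{t-1}\rangle .$$

Each $q_j$ has Hessian norm $O(\sqrt m)$. Their mean

$$\bar q(y)=\tfrac12\sum_t\|y_t-U_ty_{t-1}\|^2+\tfrac{1-r}2\|y_T\|^2$$

is convex, with Hessian norm $O(1)$. The first-order conditions show that $\bar q(y)-\langle v_0,y_0\rangle+\frac\mu2\|y\|^2$ is minimized at

$$y_t^*=\frac{r^{t+1}}{1-r}v_t,\qquad\text{with initial gap }\ \Delta=\frac r{2(1-r)}.$$

To obtain bounded gradients, take $R>\|y^*\|$. Let $\Psi(y)=R^2\Psi_0(\|y\|/R)$, where $\Psi_0$ is smooth and convex, vanishes on $[0,1]$, has $\Psi_0''\ge1$ on $[2,4]$, and is affine beyond $5$. Then $\nabla^2\Psi\succeq cI$ for $2R\le\|y\|\le4R$. Give level $k$ the components

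$$\chi(y)q_j(y)+C_2\Psi(y)-\langle v_0,y_0\rangle .$$

They are Lipschitz and $O(\sqrt m)$-smooth. Their mean is convex for a large absolute $C_2$, since $\|\nabla^2(\chi\bar q)\|\le C$. The minimizer and $\Delta$ are unchanged. For large $C_1$, the condition number is at most $\kappa_k$.

*What queries reveal.* We answer a query $(j,y)$ with $U_{t,j}y_{t-1}$ and $U_{t,j}^Ty_{t,j}$ for all $t$. These determine the true answer. Each matrix is then known on a subspace of dimension at most $2Q$. By Haar invariance, given the answers, the matrices remain independent and uniform subject to these known restrictions.

We claim that any subspace $X$ of dimension at most $2Q$ determined by the first $l$ answers satisfies

$$\|P_Xv_t\|^2\le\binom lt m^{-t}+o(1). \tag{8}$$

Here $P_X$ is the orthogonal projection, and the error term tends to zero in mean. The case $t=0$ is trivial.

For $t\ge1$, let $X_j$ be the subspace on which $U_{t,j}$ is known after $l$ answers. Write $v_t=a+a'$, where $a=m^{-1/2}(U_{t,j}P_{X_j}v_{t-1})_j$. Condition on the answers and on all matrices $U_{t',j}$ with $t'<t$. The blocks of $a'$ are then independent and uniform on centered spheres in subspaces of dimension at least $d-2Q$. Hence $\mathbb E\|P_Xa'\|^2\le2Q/(d-2Q)$.

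It remains to bound $\|a\|^2=\frac1m\sum_j\|P_{X_j}v_{t-1}\|^2$. An index that was never queried contributes zero. Suppose $j$ was last queried at time $i\le l$. Let $X'$ be spanned by the previously known subspace of $U_{t,j}$ and the block $y_{t-1}$ of that query. This subspace is determined by the first $i-1$ answers.

The transposed product extends $X'$ to $X_j$ by at most one direction. Given the earlier answers, $U_{t,j}y_{t-1}$ and the matrices with $t'<t$, that direction is uniform in $X'^\perp$. It therefore contributes $o(1)$. Distinct indices have distinct last query times, so the induction hypothesis gives

$$\|a\|^2\le\frac1m\sum_{i=1}^l\binom{i-1}{t-1}m^{1-t}+o(1)=\binom ltm^{-t}+o(1).$$

This proves (8).

*The remaining gap.* Suppose $Q_k\le mT_0/(4e)$. Then $\binom{Q_k}tm^{-t}\le1/4$ for every $t\ge T_0$. Apply (8) to the span of each output block. With probability $1-o(1)$, we get $\|y_t-y_t^*\|^2\ge\frac12\|y_t^*\|^2$ for all $T_0\le t\le T$.

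Since $\mu=(1-r)^2/r$, strong convexity bounds the gap below by

$$\frac\mu4\sum_{t=T_0}^T\|y_t^*\|^2=\frac14\sum_{t=T_0}^Tr^{2t+1}>\frac\Delta4r^{2T_0}\ge\varepsilon\Delta,$$

provided $T$ was chosen large enough. So the algorithm fails with probability $1-o(1)$. ∎

#### The composition cost

The convex chain below is a smoothed Nemirovski function [21]. We hide its directions in flat regions, as in [22]. Spreading a hidden vector over all components behind a gate is an idea used for nonconvex sums in [23]. Here the hidden vector serves as a key for the outer function, and the composition stays convex.

**The instance.** Fix an integer $T\ge1$ and $0<w\le1/(2\sqrt m)$. Put $R=30T^{3/2}$ and $\mu=1/(16T^2)$. For each link $t=1,\dots,T$, independently draw

- a uniform unit vector $u_t\in\mathbb R^d$;
- independent *rows* $\xi_{t,j}\sim\mathcal N(0,\frac mdI_d)$, for $j=1,\dots,m$.

The *key* of link $t$ is $\bar\xi_t=\frac1m\sum_j\xi_{t,j}$. With probability $1-o(1)$, all rows have norm at most $2\sqrt m$.

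The variables $x,z\in(\mathbb R^d)^T$ have blocks $x_t,z_t$. Write $s_t=\langle u_t,x_t\rangle$. Define gates $\rho_1=1$ and $\rho_t=1-\omega(s_{t-1})$ for $t\ge2$. The inner components are

$$G_j(x)=\Big(x,\ \big(w\,\chi(x)\rho_t(x)\,\xi_{t,j}\big)_{t=1}^T\Big).$$

For the outer function, put

$$h_t(x,z)=s_t\Big[1-\omega(s_t/w)\Big(1-\omega\big(4\|z_t/w-\bar\xi_t\|\big)\Big)\Big].$$

Thus $|h_t|\le|s_t|$ always, and $h_t=s_t$ if $z_t=w\bar\xi_t$ or $|s_t|\ge2w$. Define

$$g_0=2\sqrt{1+\|x\|^2}-R,\qquad g_t=\chi(x)h_t(x,z)-4t,\qquad F(x,z)=\operatorname{smax}(g_0,\dots,g_T),$$

where $\operatorname{smax}(g)=\max_\pi\{\langle\pi,g\rangle-\frac12\|\pi\|^2\}$ and $\pi$ ranges over the probability simplex.

The function $\operatorname{smax}$ is convex and nondecreasing, and lies between $\max g-\frac12$ and $\max g$. Its gradient is the projection onto the simplex, which is $1$-Lipschitz. This projection has the form $\pi_i=(g_i-\nu)_+$ with $\nu\ge\max g-1$. Hence deleting coordinates that are at least $1$ below the maximum does not change the value of $\operatorname{smax}$.

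**Lemma 5.** The composition equals

$$F(G(x))=\operatorname{smax}(g_0,\,s_1-4,\,\dots,\,s_T-4T), \tag{9}$$

and is therefore convex. If all rows have norm at most $2\sqrt m$, then (b) and (c) hold with $B_G,B_F\le C$, $L_G\le Cw\sqrt m$ and $L_F\le C/w$.

*Proof.* Compare the vector $g(G(x))$ with the vector on the right of (9). If $\|x\|>2R$, then $g_0\ge\|x\|+R$ exceeds every other coordinate of either vector by at least $1$.

If $\|x\|\le2R$, then $\chi=1$ and $z_t=w\rho_t\bar\xi_t$. The vectors can differ in coordinate $t$ only if $\rho_t<1$ and $|s_t|<2w\le1$. In that case $t\ge2$ and $|s_{t-1}|<2$. In both vectors, coordinate $t$ is then at most $1-4t$, while coordinate $t-1$ is at least $2-4t$.

In either case, all differing coordinates can be deleted from both vectors. This proves (9).

The functions $h_t$ depend on disjoint blocks of variables. Since $|s\,\omega(s/w)|\le2w$, their first derivatives are $O(1)$ and their second derivatives are $O(1/w)$. Also $\|(h_t)_t\|\le4R$ on the support of $\chi$. By the product rule, $\partial g$ has spectral norm $O(1)$ and is $O(1/w)$-Lipschitz in that norm. The bounds for $F$ follow.

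The gate vector $\rho$ satisfies $\|\rho\|\le\sqrt T$, $\|\partial\rho\|\le C$ and $\|\partial\rho\|_F\le C\sqrt T$. Its Jacobian is $C$-Lipschitz in Frobenius norm, because its coordinates depend on different blocks. Since $R\ge\sqrt T$, the product rule shows that $\partial(\chi\rho)$ has spectral norm $O(1)$ and is $O(1)$-Lipschitz in Frobenius norm.

The second part of $G_j$ is the image of $\chi\rho$ under a linear map of norm at most $2w\sqrt m\le1$. The bounds for $G_j$ follow. ∎

We say that an inner query at $x$, or the output $x$, *touches* link $t$ if $\|x\|<4R$ and $|s_t|>w$. An outer query at $(x,z)$ touches link $t$ if $\|x\|<4R$ and either $|s_t|>w$ or $\|z_t/w-\bar\xi_t\|<\frac12$. Every query touches link $0$.

**Lemma 6.** An algorithm that makes at most $mT/2$ inner queries, and at most $Q$ queries in all, outputs a point touching link $T$ with probability $o(1)$.

*Proof.* Regard the output as a final query. At a query that does not touch link $t$, the relevant function ($\chi h_t$ for an outer query, $\chi\rho_{t+1}$ for an inner one) vanishes together with its gradient. This has two consequences:

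- Until link $t$ is touched, the answers depend on its data only through individual rows $\xi_{t,j}$.
- Such a row enters only the answer to an inner query that has index $j$ and touches link $t-1$.

Let $\tau_t$ be the first time link $t$ is touched. Call link $t$ *cheap* if $\tau_t<\infty$ and at most $m/2$ inner queries occur at times in $[\tau_{t-1},\tau_t)$.

Fix the data of the other links. Simulate the algorithm with $h_t$ and $\rho_{t+1}$ (if present) replaced by zero. Stop the simulation before it reads more than $m/2$ rows of link $t$. If link $t$ is cheap, the simulation reproduces the true queries up to and including time $\tau_t$. It therefore produces a query that touches link $t$.

The simulated queries are independent of $u_t$. By Markov's inequality, each satisfies $\|x\|<4R$ and $|s_t|>w$ with probability at most $16R^2/(w^2d)$.

At any point of the simulation, at least $m/2$ rows of link $t$ are unread. Given the history, $\bar\xi_t$ is therefore an isotropic Gaussian with variance at least $1/(2d)$ per coordinate. A ball of given radius has the greatest probability when centered at the mean. So $\bar\xi_t$ lies in any specified ball of radius $\frac12$ with probability at most $\Pr(\|Z\|^2\le d/2)=o(1)$, where $Z\sim\mathcal N(0,I_d)$.

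A union bound over $Q+1$ queries and $T$ links shows that no link is cheap, with probability $1-o(1)$. If no link is cheap and $\tau_T<\infty$, then $\tau_0<\tau_1<\dots<\tau_T$, and more than $mT/2$ inner queries were made. ∎

**Proof of Theorem 2.** We first check that success on this instance requires touching link $T$. All estimates below use (9).

We have $f(0)\le0$. Since $\max_ts_t\ge-\|x\|/\sqrt T$,

$$f(x)\ge-\frac{\|x\|}{\sqrt T}-4T-\frac12+\frac{\|x\|^2}{32T^2}\ge-13T .$$

So $\Delta=13T$ is a valid bound on the initial gap.

At the point with blocks $x_t=-8Tu_t$, all arguments in (9) are at most $-8T$, and $\psi=2T$. Hence $f^*\le-6T$.

An output that does not touch link $T$ has $\|x\|\ge4R$ or $s_T\ge-\frac12$. In either case $f(x)\ge-4T-1\ge-5T$. Its gap is at least $T>\varepsilon\Delta$. By Lemma 6, success with probability $2/3$ therefore needs more than $mT/2$ inner queries.

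Assume $\kappa_{>k}>0$, since otherwise $\mathsf C_k=0$. Choose $l>k$ with $\kappa_l\ge\kappa_{>k}/K$. Place the $G_j$ at level $k$, and let every component of level $l$ equal $F$. By Lemma 5, the condition numbers of these two levels are at most $CT^2w\sqrt m$ and $CT^2/w$. Choose

$$w=\frac12\min\Big\{m^{-1/2},\ m^{-1/4}\sqrt{\kappa_k/\kappa_l}\Big\},\qquad T=\big\lfloor c_1\sqrt{w\kappa_l}\big\rfloor .$$

For a small absolute constant $c_1$, the two condition numbers are at most $\kappa_k$ and $\kappa_l$. Use the bound above if $T\ge1$, and Lemma 3 if $T=0$. In both cases,

$$Q_k\ge c\,m\sqrt{w\kappa_l}\ge c'\min\big\{m^{3/4}\sqrt{\kappa_l},\ m^{7/8}(\kappa_k\kappa_l)^{1/4}\big\}\ge\frac{c'\,\mathsf C_k}{\sqrt K}.$$

Averaging this bound with that of Lemma 4 proves the theorem. ∎
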